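\documentclass[10pt,reqno]{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\D}{{\mathbb D}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\ii}{{\mathrm i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\AGM}{AGM}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{Prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\title{The Kreiss Matrix Theorem for\\ Multidimensional Discrete Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the Kreiss matrix theorem to the Fornasini--Marchesini recurrence
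\[ x_{i,j}=Ax_{i-1,j}+Bx_{i,j-1} \]
with arbitrary $A,B\in\mathcal M_n(\C)$. Assume, as stability requires, that $R(z)=(I-z_1A-z_2B)^{-1}$ exists on the open bidisk. We prove that the supremum of the norms of the Taylor coefficients of $R$, which governs Lyapunov stability for $\ell^1$ boundary data, is comparable to the supremum of $(1-r)\,|J|\min_J\|R\|$ over short straight arcs $J$ in the tori $|z_1|=|z_2|=r<1$. The constants are not explicit, but depend only on $n$. We also obtain uniform two-sided resolvent estimates for $\ell^q$ boundary data, $1\le q\le\infty$. For rational $q<\infty$, they show that uniform stability of a semialgebraic family of such systems is decidable. For systems with $d$ indices and $\ell^1$ data, we prove a Kreiss theorem in terms of integrals of the resolvent over hyperplanes. For $d\ge3$, the order of magnitude of $\|R\|$ no longer determines stability for $\ell^1$ data, and for $d\ge4$ and suitable $n$ the stable systems do not form a semialgebraic set.
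\end{abstract}

\section{Introduction}

Given $A$ and $B$ in the algebra $\mathcal M_n(\C)$ of complex $n\times n$ matrices, let $\mathcal S(A,B)$ be the system
\begin{equation}\label{FM}
x_{i,j}=Ax_{i-1,j}+Bx_{i,j-1}\qquad(i,j\ge1),
\end{equation}
with data prescribed on the two axes. This model goes back to Fornasini and Marchesini \cite{FM}. Its solutions are built from the word sums $W_{i,j}$, the coefficients of the resolvent
\[ R(z)=(I-z_1A-z_2B)^{-1}=\sum_{i,j\ge0}W_{i,j}z_1^iz_2^j . \]
They play the part that the powers $A^k$ play for the system $x_{k+1}=Ax_k$.

With one index, there are two answers to the question of Lyapunov stability:
\begin{itemize}
\item The powers of a single matrix $A$ are bounded exactly when $\rho(A)\le1$ and its unimodular eigenvalues are semisimple. This says nothing about the size of the bound.
\item The Kreiss matrix theorem \cite{Kr} gives the size. If $\rho(A)\le1$ and $K=\sup_{|z|<1}(1-|z|)\|(I-zA)^{-1}\|$, then $K\le\sup_k\|A^k\|\le enK$. The constant $en$ is due to Spijker \cite{Sp}, following LeVeque and Trefethen \cite{LT}.
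\end{itemize}
The second answer is the one needed for transient growth and for families of systems, because its constant does not depend on $A$. Our purpose is to find its counterpart for several indices.

Bourget and McMillen \cite[Theorem 6.2]{BM1} showed that the classical condition
\begin{equation}\label{oldK}
\|R(z)\|\le\frac{K}{1-r}\qquad(|z_1|=|z_2|=r<1)
\end{equation}
implies Lyapunov stability of \eqref{FM} for $\ell^1$ boundary data. However, \eqref{oldK} is not necessary. The other obvious candidate,
\begin{equation}\label{prodK}
\|R(z)\|\le\frac{K}{(1-|z_1|)(1-|z_2|)},
\end{equation}
is necessary but not sufficient (Example~\ref{ex1}). We show that the correct condition lets \eqref{oldK} fail by a factor $\lambda$, provided it does so on no straight arc much longer than $1/\lambda$. More precisely, if $R$ exists on the open bidisk, then
\begin{equation}\label{main}
C_n^{-1}\sup_{i,j}\|W_{i,j}\|\ \le\ \sup_{r,\,J}\ (1-r)\,|J|\,\min_{z\in J}\|R(z)\|\ \le\ C_n\sup_{i,j}\|W_{i,j}\|.
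\end{equation}
Here $J$ runs over arcs of length at most one in the torus of radius $r$ (Definition~\ref{def:arc}). No assumption is made on commutativity, on multiplicities of eigenvalues, or on the singularities of $R$ on the boundary. The estimate holds for every rational function of two variables that is holomorphic in the bidisk, with constants depending only on its degree.

The closest earlier results concern one system, or one rational function, at a time. For bounded boundary data, Bourget and McMillen \cite{BM3} expressed Lyapunov stability through Wiener norms of powers of two transfer matrices and classified the case $n=2$. They treated systems with more indices in \cite{BM2}. Serdyukova \cite{Se} studied the related maximum-norm problem for difference schemes. The effect of boundary singularities on the coefficients of a bivariate rational function was examined by Goodman \cite{Go}, by Tsikh \cite{Ts} for absolute summability, and by Knese \cite{Kn} for square summability. Coefficient asymptotics under geometric hypotheses on the poles are the subject of \cite{PWM}. We are not aware of an earlier two-sided estimate of the type \eqref{main}.

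The proof borrows two ideas. As in \cite{LT}, we integrate by parts and control a total variation by counting changes of monotonicity. As in the stationary set method of Basu, Guo, Zhang and Zorin-Kranich \cite{BGZZ}, we first integrate over the level sets of the phase and obtain the count from o-minimality. This gives a Kreiss theorem for hyperplane integrals of $R$ in every dimension. With two indices the hyperplanes are lines, and Cauchy's theorem allows us to replace the integrals by the size of $R$ with no logarithmic loss. We prove that this last step is impossible with three or more indices.

The paper is arranged as follows.
\begin{itemize}
\item Section~2 fixes the stability notions and the resolvent quantities.
\item Section~3 contains the estimates for hyperplane integrals and a cancellation lemma in one variable.
\item Section~4 proves \eqref{main} (Theorem~\ref{th:2D}), its analogues for $\ell^q$ and bounded data (Theorems~\ref{th:lq} and~\ref{th:linf}), and an algebraic test for rational $q<\infty$.
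\item Section~5 treats $d$ indices and $\ell^1$ data. Besides the Kreiss theorem (Theorem~\ref{th:dD}), it gives a stable and an unstable 3D system with comparable resolvent norms. It also gives a 4D system with parameters $a,b,c$ that is stable exactly when $c$ is the arithmetic--geometric mean of $a$ and $b$.
\end{itemize}
Section~6 lists what remains open.

\section{Definitions}

We write $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. The open unit disk is $\D$ and the unit circle is $\T$. Vectors carry the Euclidean norm and matrices the induced norm. For $\alpha\in\N_0^d$ we put $|\alpha|=\alpha_1+\dots+\alpha_d$. Unless we say otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $n$, on $d$, and on $q$ when it is present.

For $A_1,\dots,A_d\in\mathcal M_n(\C)$, consider
\begin{equation}\label{FMd}
x_\alpha=A_1x_{\alpha-e_1}+\dots+A_dx_{\alpha-e_d}\qquad(\alpha\in\N^d).
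\end{equation}
The boundary data $\xi$ are the values $x_\beta$ at the points $\beta\in\N_0^d$ with exactly one zero coordinate. Set
\[ R(z)=(I-z_1A_1-\dots-z_dA_d)^{-1}=\sum_{\alpha\in\N_0^d}W_\alpha z^\alpha, \]
and $W_\alpha=0$ for $\alpha\notin\N_0^d$. Summing over lattice paths from the boundary gives the representation (see \cite[Proposition 3.1]{BM1} and \cite{BM2})
\begin{equation}\label{rep}
x_\alpha=\sum_{k=1}^d\ \sum_{\beta:\,\beta_k=0}W_{\alpha-\beta-e_k}A_kx_\beta ,
\end{equation}
where $\beta$ runs over boundary points.

\begin{defn}
For $1\le q\le\infty$, the \emph{gain} of \eqref{FMd} is
\[ \Gamma_q=\sup\{\|x_\alpha\|:\alpha\in\N^d,\ \|\xi\|_{\ell^q}\le1\}. \]
The system is \emph{Lyapunov stable for $\ell^q$ data} if $\Gamma_q<\infty$. It is \emph{asymptotically stable for $\ell^q$ data} if, in addition, $x_\alpha\to0$ as $\min_k\alpha_k\to\infty$ for every $\xi\in\ell^q$ (Pringsheim convergence). A family of systems is \emph{uniformly stable for $\ell^q$ data} if $\Gamma_q$ is bounded on it.
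\end{defn}

\begin{rem}\label{rem1}
Let $M=\sup_\alpha\|W_\alpha\|$. By \eqref{rep}, $\Gamma_1=\sup_{\alpha,k}\|W_\alpha A_k\|$. Since $A_k=W_{e_k}$ and $W_\alpha=\sum_kW_{\alpha-e_k}A_k$ for $\alpha\ne0$, we have
\[ \Gamma_1\le M^2,\qquad M\le\max\{1,d\,\Gamma_1\}. \]
Thus stability for $\ell^1$ data means $M<\infty$. Because $\Gamma_1\le\Gamma_q$, stability for any $q$ makes the series for $R$ converge on $\D^d$, and therefore forces
\begin{equation}\label{D}
\det(I-z_1A_1-\dots-z_dA_d)\ne0\qquad(z\in\D^d).
\end{equation}
\end{rem}

Let $\mathcal R_{n,d}$ be the class of functions $F=Q/P$ in which $P$ is a scalar polynomial without zeros in $\D^d$, $Q$ is a square matrix polynomial of size at most $n$, and both have total degree at most $n$. We always write $F=\sum c_\alpha z^\alpha$. Under \eqref{D}, Cramer's rule shows that $R$ and $RA_k$ belong to $\mathcal R_{n,d}$.

Fix a compactly supported piecewise polynomial $\chi_0\in C^d(\R)$ with $\sum_{k\in\Z}\chi_0(s+2\pi k)=1$, for instance a rescaled B-spline of degree $d+1$. Put $\chi(\theta)=\chi_0(\theta_1)\cdots\chi_0(\theta_d)$. Let $\Delta=\{\omega\in[0,1]^d:\sum\omega_k=1\}$, and let a prime denote omission of the last coordinate. For $\omega\in\Delta$, we use on $\R^d$ the coordinates
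\[ \sigma=\omega\cdot\theta,\qquad t=(\theta_1-\theta_d,\dots,\theta_{d-1}-\theta_d). \]
Then $\theta=(\sigma-\omega'\cdot t)(1,\dots,1)+(t,0)$, $d\theta=d\sigma\,dt$, and
\begin{equation}\label{phase}
\alpha\cdot\theta=|\alpha|\sigma+(\alpha'-|\alpha|\omega')\cdot t .
\end{equation}

\begin{defn}
For $F\in\mathcal R_{n,d}$, $\mathbf r\in(0,1)^d$ and $\gamma\in[-2,2]^d$, the \emph{hyperplane integrals} of $F$ are
\[ h_F^\gamma(\mathbf r,\omega,\sigma)=\int_{\R^{d-1}}e^{\ii\gamma\cdot\theta}\chi(\theta)\,F(r_1e^{\ii\theta_1},\dots,r_de^{\ii\theta_d})\,dt . \]
We write $h_F=h_F^0$ and
\[ K^*(F)=\sup_{0<r<1,\ \omega\in\Delta,\ \sigma\in\R}(1-r)\,\|h_F((r,\dots,r),\omega,\sigma)\| . \]
\end{defn}

For $d=1$ there is no integration, and $K^*(R)$ is comparable to the classical Kreiss constant.

\begin{defn}\label{def:arc}
Let $d=2$. An \emph{arc} with radii $\mathbf r$, normal $\omega\in\Delta$ and length $|J|=\ell\in(0,1]$ is a set
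\[ J=\{(z_1e^{\ii\omega_2t},z_2e^{-\ii\omega_1t}):|t|\le\ell/2\},\qquad|z_1|=r_1,\quad|z_2|=r_2 . \]
Let $\kappa_F(\mathbf r,\omega)$ be the supremum of $|J|\min_J\|F\|$ over these arcs. The \emph{Kreiss constant} of $F$ is
\[ K(F)=\sup_{0<r<1,\ \omega\in\Delta}(1-r)\,\kappa_F((r,r),\omega). \]
\end{defn}

\section{Preliminary results}

\subsection*{Hyperplane integrals}

A function is \emph{globally subanalytic} if it is definable in the real field with restricted analytic functions. This includes every function composed from semialgebraic functions and from sines and cosines restricted to bounded intervals. We use the following known result.

\begin{Prop}\label{omin}
Let $X$ be semialgebraic and $f:X\times\R\times\R^l\to\R$ globally subanalytic, with $f(a,\sigma,\cdot)$ integrable for all $(a,\sigma)$. Then $u(a,\sigma)=\int f(a,\sigma,t)\,dt$ is definable in the o-minimal structure $\R_{\mathrm{an},\exp}$. Moreover, there is an integer $N_0$ such that, for every $a\in X$, the real line splits into at most $N_0$ points and intervals on each of which $u(a,\cdot)$ is monotone.
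\end{Prop}

Definability of the integral is due to Comte, Lion and Rolin \cite{CLR} (see also \cite[Theorem 1.3]{CM}), and o-minimality is proved in \cite{DMM}. The last assertion follows from the monotonicity theorem and uniform finiteness \cite[Chapter 3]{vdD}. These facts are combined in the same way in \cite[Section 2]{BGZZ}.

\begin{lem}\label{lem:hyp}
Let $F\in\mathcal R_{n,d}$, $\mathbf r\in(0,1)^d$ and $\omega\in\Delta$.
\begin{enumerate}
\item[(a)] If $\alpha\in\N_0^d$, $N>0$ and $\gamma=N\omega-\alpha\in[-2,2]^d$, then
\[ \mathbf r^\alpha\|c_\alpha\|\le\frac CN\,\sup_\sigma\|h_F^\gamma(\mathbf r,\omega,\sigma)\| . \]
\item[(b)] For every $\sigma$,
\[ \|h_F(\mathbf r,\omega,\sigma)\|\le C\sum_\alpha\frac{\mathbf r^\alpha\|c_\alpha\|}{(1+\|\alpha'-|\alpha|\omega'\|)^d}. \]
\end{enumerate}
\end{lem}

\begin{proof}
\textit{(a)} The translates of $\chi$ by $2\pi\Z^d$ sum to one, so
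\begin{equation}\label{slice}
(2\pi)^d\,\mathbf r^\alpha c_\alpha=\int_{\R^d}\chi(\theta)F(\mathbf re^{\ii\theta})e^{-\ii\alpha\cdot\theta}\,d\theta=\int_\R h_F^\gamma(\mathbf r,\omega,\sigma)e^{-\ii N\sigma}\,d\sigma .
\end{equation}
Regard $(P,Q,\mathbf r,\omega,\gamma)$ as a parameter. It ranges over a semialgebraic set that involves neither $\alpha$ nor $N$. In the integrand defining $h_F^\gamma$ the denominator does not vanish, and $\theta_k$ and $\gamma\cdot\theta$ are bounded on the support of $\chi$. Hence the real and imaginary parts of its entries are globally subanalytic, jointly in the parameter, $\sigma$ and $t$.

Let $u(\sigma)$ be the real or imaginary part of an entry of $h_F^\gamma$. It is continuous and compactly supported. By Proposition~\ref{omin}, its total variation is at most $C\sup|u|$. Integration by parts gives $|\int u(\sigma)e^{-\ii N\sigma}d\sigma|\le CN^{-1}\sup|u|$, and (a) follows.

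\smallskip\noindent
\textit{(b)} As a function of $t$, the cutoff $\chi(\theta)$ is supported in a fixed cube and has bounded $C^d$ norm, uniformly in $\omega$ and $\sigma$. Its Fourier transform at $\eta$ is therefore at most $C(1+\|\eta\|)^{-d}$ in modulus. Integrate the series of $F$ term by term and use \eqref{phase}.
\end{proof}

\subsection*{Rational functions along a line}

Now let $d=2$ and $m=(n+1)(n+2)/2$. Let $\mathcal E$ be the set of entire functions, scalar or with values in matrices of size at most $n$, that solve an equation
\[ \prod_{k=1}^m\Bigl(\frac d{dt}-\ii\lambda_k\Bigr)f=0\qquad\text{with }\lambda_1,\dots,\lambda_m\in[-n,n]. \]
If $F\in\mathcal R_{n,2}$ and $z\in\D^2$, then $g(t)=F(z_1e^{\ii\omega_2t},z_2e^{-\ii\omega_1t})$ has the form
\begin{equation}\label{uv}
g=u/v,\qquad u,v\in\mathcal E,\qquad v\text{ scalar and without real zeros}.
\end{equation}
For $f\in\mathcal E$ and for $g$ as in \eqref{uv}, put
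\[ [f]_{t,\ell}=\max_{0\le k<m}\ell^k\|f^{(k)}(t)\|,\qquad\kappa(g)=\sup_J|J|\min_J\|g\|, \]
where $J$ runs over compact real intervals of length at most one.

\begin{lem}\label{lem:jets}
Let $g\not\equiv0$ be as in \eqref{uv}. Let $t\in\R$, $0<\ell\le1$ and $\mu=[u]_{t,\ell}/[v]_{t,\ell}$.
\begin{enumerate}
\item[(a)] The number of zeros of $v$ in the disk $|w|\le L$ is bounded in terms of $n$ and $L$.
\item[(b)] There are an interval $J'\subset[t-\ell/2,t+\ell/2]$ of length $c\ell$ and a matrix $G$ with $\|G\|\asymp\mu$ such that $\|g-G\|\le\|G\|/2$ on $J'$.
\item[(c)] If $w\in\C$, $|w-t|\le\ell$, and $v$ has no zero at distance less than $\ell/4$ from $w$, then $\|g(w)\|\le C\mu$.
\end{enumerate}
In particular,
\begin{equation}\label{kjets}
\kappa(g)\asymp\sup_{t\in\R,\ 0<\ell\le1}\ \ell\,\frac{[u]_{t,\ell}}{[v]_{t,\ell}} .
\end{equation}
\end{lem}

\begin{proof}
Solutions of a linear differential equation depend continuously on its coefficients and on the initial values. Hence $\mathcal E_1=\{f\in\mathcal E:[f]_{0,1}=1\}$ is compact for locally uniform convergence. It does not contain zero, so (a) follows from Hurwitz's theorem.

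The class $\mathcal E$ is invariant under $f\mapsto f(t+\ell\,\cdot)$. In (b) and (c) we may therefore assume $t=0$, $\ell=1$ and $u,v\in\mathcal E_1$, so that $\mu=1$. Then $u$, $v$ and their first derivatives are bounded by $C$ on $\overline\D$.

The maximum of $\|u(s)\|\,|v(s)|$ over $s\in[-\frac14,\frac14]$ is positive, and hence at least $c$ by compactness. At a point $s_0$ where it is attained, $\|u(s_0)\|\asymp|v(s_0)|\asymp1$. Thus $\|g'\|\le C$ on a neighborhood of $s_0$ of fixed size, and (b) holds with $G=g(s_0)$.

In (c), compactness and Hurwitz's theorem give $|v(w)|\ge c$. Finally, both inequalities in \eqref{kjets} follow from (b).
\end{proof}

The quantity $\kappa(g)$ does not control $\int\|g\|$, since $g$ may behave like $1/t$ over many scales. The next lemma shows that it does control $\int g$. The division into a bounded number of exceptional scales and the gaps between them is a familiar device for polynomials and rational functions; see \cite{CRW,FW}.

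\begin{lem}\label{lem:cancel}
Let $g$ be as in \eqref{uv}. Let $\psi:\R\to\C$ be supported in $[-L,L]$, with $|\psi|\le1$ and Lipschitz constant at most one. Then
\[ \Bigl\|\int_\R\psi(t)g(t)\,dt\Bigr\|\le C\kappa(g), \]
where $C$ depends only on $n$ and $L$.
\end{lem}

\begin{proof}
In this proof, constants may depend on $L$. We may assume $g\not\equiv0$. Write $\kappa=\kappa(g)$, and let $Z$ be the set of zeros of $v$ in $|w|\le L+4$. By Lemma~\ref{lem:jets}, $Z$ has at most $C$ elements, and for $0<\ell\le1$,
\begin{equation}\label{gbound}
\|g(w)\|\le\frac{C\kappa}\ell\qquad\text{if }|\re w|\le L+2,\quad|\im w|\le\ell,\quad\dist(w,Z)\ge\frac\ell4 .
\end{equation}
Let $X=\{0\}\cup\{\re w:w\in Z\}$ and $\delta(t)=\dist(t,X)$. By \eqref{gbound}, $\|g\|\le C\kappa/\min\{1,\delta\}$ on $[-L,L]$. Hence the set $\{\delta>1/4\}$ contributes at most $C\kappa$ to the integral, and so does each shell
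\[ S_k=\{t:2^{-k-1}<\delta(t)\le2^{-k}\},\qquad k\ge2 . \]

Let $Y$ be the set of numbers $|x-x'|$ with $x,x'\in X$, together with the numbers $|\im w|$ with $w\in Z$. Call $k$ \emph{exceptional} if $[2^{-k-4},2^{-k+3}]$ meets $Y$. There are at most $C$ exceptional $k$, and the other $k\geq2$ form at most $C$ blocks of consecutive integers. It suffices to bound the contribution of a finite block by $C\kappa$. The infinite block is then handled by passing to the limit, since $g$ is continuous on $\R$.

The union of the shells in a finite block is a set $\{a<\delta\le b\}$, where $b\le1/4$ and $Y\cap[a/8,8b]=\emptyset$. Consequently $X$ splits into clusters of diameter less than $a/8$, at mutual distances greater than $8b$. If a cluster has convex hull $[x_0-\eta,x_0+\eta]$, the part of $\{a<\delta\le b\}$ belonging to it is
\[ S=\{t\in\R:a+\eta<|t-x_0|\le b+\eta\}. \]
We may assume that $S$ meets $[-L,L]$. Each $w\in Z$ satisfies either $|w-x_0|<a/4$ or $|w-x_0|>8b$. Therefore $g$ is holomorphic on the annulus $a\le|w-x_0|\le2b$, and \eqref{gbound} with $\ell=|w-x_0|$ gives
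\[ \|g(w)\|\le\frac{C\kappa}{|w-x_0|} \]
there. Replacing $\psi(t)$ by $\psi(x_0)$ on $S$ thus costs at most $C\kappa$. By Cauchy's theorem on the upper half of the annulus, $\int_Sg$ is the difference of the integrals of $g$ over the semicircles of radii $a+\eta$ and $b+\eta$ about $x_0$. Each has norm at most $C\kappa$. Summing over the clusters completes the proof.
\end{proof}

\section{The two-dimensional case}

We first compare $\kappa_F$ with the coefficients of $F$ on a single torus and in a single direction.

\begin{Prop}\label{prop:two}
Let $F\in\mathcal R_{n,2}$, $\mathbf r\in(0,1)^2$ and $\omega\in\Delta$.
\begin{enumerate}
\item[(a)] If $N>0$ and $N\omega-(i,j)\in[-2,2]^2$, then $r_1^ir_2^j\|c_{i,j}\|\le CN^{-1}\kappa_F(\mathbf r,\omega)$.
\item[(b)] We have
\[ \kappa_F(\mathbf r,\omega)\le C\sup_{0<\ell\le1}\sum_{i,j\ge0}\frac{\ell\,r_1^ir_2^j\|c_{i,j}\|}{(1+\ell|i\omega_2-j\omega_1|)^2}. \]
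\end{enumerate}
\end{Prop}

\begin{proof}
\textit{(a)} Here $\theta=(\sigma+\omega_2t,\sigma-\omega_1t)$. For fixed $\sigma$, the function $g(t)=F(\mathbf re^{\ii\theta})$ has the form \eqref{uv}, and $\kappa(g)\le\kappa_F(\mathbf r,\omega)$. Lemma~\ref{lem:cancel}, applied to a fixed multiple of $\psi(t)=e^{\ii\gamma\cdot\theta}\chi(\theta)$, gives $\|h_F^\gamma(\mathbf r,\omega,\sigma)\|\le C\kappa_F(\mathbf r,\omega)$. Now use Lemma~\ref{lem:hyp}(a).

\smallskip\noindent
\textit{(b)} Let $J$ be an arc, and let $g$ be $F$ in the parametrization of Definition~\ref{def:arc}. We may assume $g\not\equiv0$. Apply Lemma~\ref{lem:jets}(b) to the parameter interval of $J$. Let $\tau$ be the tent function of height one supported on $J'$, and put $\ell=|J'|$. Then
\[ \Bigl\|\int\tau g\Bigr\|\ge\frac\ell4\|G\|\ge c\,|J|\min_J\|F\| . \]
On the other hand, $|\int\tau(t)e^{\ii\lambda t}dt|\le C\ell(1+\ell|\lambda|)^{-2}$ for real $\lambda$. Integrating the series of $F$ term by term gives (b).
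\end{proof}

\subsection*{Summable boundary data}

\begin{theo}[Kreiss theorem for two indices]\label{th:2D}
For every $F\in\mathcal R_{n,2}$,
\[ \sup_{i,j}\|c_{i,j}\|\asymp K(F), \]
with constants depending only on $n$. In particular, a family of systems $\mathcal S(A,B)$ of size $n$ is uniformly stable for $\ell^1$ data if and only if all its members satisfy \eqref{D} and $K(R)$ is bounded on the family.
\end{theo}

\begin{proof}
Given $(i,j)$, take $N=i+j+2$, $\omega=(i+1,j+1)/N$ and $r_1=r_2=r=1-1/N$. Then $r^{i+j}\ge1/e$, and Proposition~\ref{prop:two}(a) gives $\|c_{i,j}\|\le CK(F)$.

Conversely, on the anti-diagonal $i+j=k$ we have $i\omega_2-j\omega_1=i-k\omega_1$, and
\[ \sum_{i\in\Z}\ell(1+\ell|i-k\omega_1|)^{-2}\le C\qquad(0<\ell\le1). \]
Hence Proposition~\ref{prop:two}(b) gives $\kappa_F((r,r),\omega)\le C\sup\|c_{i,j}\|\sum_kr^k$, which is the reverse inequality. The last assertion follows from Remark~\ref{rem1}.
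\end{proof}

Since $|J|\le1$, condition \eqref{oldK} implies $K(R)\le K$, so the theorem contains \cite[Theorem 6.2]{BM1}.

\begin{ex}\label{ex1}
Consider the two pairs
\[ A=\begin{bmatrix}1&1\\0&0\end{bmatrix},\ B=\begin{bmatrix}0&0\\0&1\end{bmatrix}\qquad\text{and}\qquad A=\begin{bmatrix}\frac12&1\\0&\frac12\end{bmatrix},\ B=\begin{bmatrix}\frac12&0\\0&\frac12\end{bmatrix}. \]
The upper right entries of their resolvents are
\[ \frac{z_1}{(1-z_1)(1-z_2)}\qquad\text{and}\qquad\frac{z_1}{(1-(z_1+z_2)/2)^2}. \]
Both systems violate \eqref{oldK}, and both satisfy \eqref{prodK}. The first visibly has bounded word sums. For the second, $\|R\|\ge c(1-r)^{-2}$ for $r\ge\frac12$ on the arc of length $\sqrt{1-r}$ centered at $(r,r)$ with normal $(\frac12,\frac12)$. Thus $K(R)=\infty$, and the second system is unstable for $\ell^1$ data.
\end{ex}

\subsection*{Boundary data in $\ell^q$}

Let $1/p+1/q=1$. By \eqref{rep}, H\"older's inequality, and its converse applied to each matrix entry,
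\begin{equation}\label{gain}
\Gamma_q\asymp\sup_i\|(W_{i,j}A)_{j\ge0}\|_{\ell^p}+\sup_j\|(W_{i,j}B)_{i\ge0}\|_{\ell^p}\qquad(1\le q\le\infty).
\end{equation}
To estimate rows and columns, we attach a torus and a direction to each real point $(x,y)\in[1,\infty)^2$:
\begin{equation}\label{rw}
\mathbf r=\Bigl(1-\frac1{2x},\,1-\frac1{2y}\Bigr),\qquad\omega=\frac{(x,y)}{x+y},\qquad E_F(x,y)=\frac{\kappa_F(\mathbf r,\omega)}{x+y}.
\end{equation}

\begin{theo}\label{th:lq}
Let $1\le q<\infty$, and suppose that $\mathcal S(A,B)$ satisfies \eqref{D}. Then
\[ \Gamma_q\asymp\sup_{x\ge1}\|E_{RA}(x,\cdot)\|_{L^p[1,\infty)}+\sup_{y\ge1}\|E_{RB}(\cdot,y)\|_{L^p[1,\infty)}, \]
with constants depending only on $n$ and $q$. If $\Gamma_q<\infty$, the system is asymptotically stable for $\ell^q$ data if and only if $E_R(x,y)\to0$ as $\min\{x,y\}\to\infty$.
\end{theo}

\begin{proof}
Let $F\in\mathcal R_{n,2}$. Define $f=\|c_{i,j}\|$ on $[i+1,i+2)\times[j+1,j+2)$ for $i,j\ge0$, and $f=0$ elsewhere. If $(x,y)$ lies in this square, then $r_1^ir_2^j\ge1/4$. Hence Proposition~\ref{prop:two}(a), with $N=x+y$, gives
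\begin{equation}\label{env1}
f(x,y)\le CE_F(x,y).
\end{equation}
Replacing $(i,j)$ by a point $(s,t)$ of its square changes the weights in Proposition~\ref{prop:two}(b) by bounded factors. Thus
\begin{equation}\label{env2}
E_F(x,y)\le\frac C{x+y}\sup_{0<\ell\le1}\iint\frac{\ell\,e^{-s/(2x)-t/(2y)}f(s,t)}{(1+\ell|s\omega_2-t\omega_1|)^2}\,ds\,dt .
\end{equation}
Now $|s\omega_2-t\omega_1|=\omega_1|t-sy/x|$ and $\ell/(x+y)=\ell\omega_1/x$. Let $f_s=f(s,\cdot)$, and let $\mathcal M$ be the Hardy--Littlewood maximal operator on $\R$. The right side of \eqref{env2} is then at most
\begin{equation}\label{env3}
\frac Cx\int_1^\infty e^{-s/(2x)}(\mathcal Mf_s)(sy/x)\,ds .
\end{equation}
Since $p>1$, the maximal theorem and Minkowski's inequality give
\[ \|E_F(x,\cdot)\|_p\le\frac Cx\int_0^\infty e^{-s/(2x)}\Bigl(\frac xs\Bigr)^{1/p}ds\ \sup_s\|f_s\|_p\le C\sup_s\|f_s\|_p . \]
Together with \eqref{env1}, this yields
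\[ \sup_x\|E_F(x,\cdot)\|_p\asymp\sup_i\|(c_{i,j})_{j\ge0}\|_{\ell^p}. \]
Apply this to $RA$, apply the symmetric statement to $RB$, and use \eqref{gain}.

Suppose now that $\Gamma_q<\infty$. Finitely supported data are dense in $\ell^q$. By \eqref{rep}, asymptotic stability is therefore equivalent to $W_{i,j}A\to0$ and $W_{i,j}B\to0$, that is, to $W_{i,j}\to0$, as $\min\{i,j\}\to\infty$. Take $F=R$, so that $f\le M<\infty$. If $E_R\to0$, then $W_{i,j}\to0$ by \eqref{env1}. Conversely, suppose $f\le\varepsilon$ on $[L,\infty)^2$. Split the integral in \eqref{env2} into this region and the strips $s<L$ and $t<L$. By \eqref{env3} and its symmetric version,
\[ E_R(x,y)\le C\varepsilon+CML\Bigl(\frac1x+\frac1y\Bigr). \]
Hence $E_R\to0$.
\end{proof}

\subsection*{Bounded boundary data}

Theorem~\ref{th:lq} is false for $q=\infty$. Indeed, if $B=0$ and $A^2=0\ne A$, then $\Gamma_\infty<\infty$, while $E_{RA}=\|A\|/(x+y)$ is not integrable in $y$. A uniform estimate survives if we keep the line integrals. For $F\in\mathcal R_{n,2}$ and integers $x,y\ge1$, with $\mathbf r$ and $\omega$ as in \eqref{rw}, put
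\[ F^\sharp=z_1z_2\,\frac{\partial^2(z_1z_2F)}{\partial z_1\partial z_2},\qquad H_F(x,y)=\frac{\sup_\sigma\|h_{F^\sharp}(\mathbf r,\omega,\sigma)\|}{xy(x+y)} . \]

\begin{theo}\label{th:linf}
If $\mathcal S(A,B)$ satisfies \eqref{D}, then, with constants depending only on $n$,
\[ \Gamma_\infty\asymp\sup_{x\in\N}\sum_{y\in\N}H_{RA}(x,y)+\sup_{y\in\N}\sum_{x\in\N}H_{RB}(x,y). \]
\end{theo}

\begin{proof}
By \eqref{gain} and symmetry, it suffices to show that $\sup_x\sum_yH_F(x,y)$ is comparable to $S=\sup_i\sum_j\|c_{i,j}\|$. The function $F^\sharp$ belongs to $\mathcal R_{3n+2,2}$, and its coefficient at $(s,t)\in\N^2$ is $st\,c_{s-1,t-1}$. Lemma~\ref{lem:hyp}(a) gives $\|c_{x-1,y-1}\|\le CH_F(x,y)$, which proves one inequality. Lemma~\ref{lem:hyp}(b) gives
\[ H_F(x,y)\le C\sum_{s,t\ge1}\|c_{s-1,t-1}\|\,\frac sx\,e^{-s/(2x)}\,k(y), \]
where, with $y_0=tx/s$,
\[ k(y)=\frac ty\,e^{-t/(2y)}\,\frac1{x+y}\Bigl(1+\frac{s|y-y_0|}{x+y}\Bigr)^{-2}. \]
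If $|y-y_0|\le(x+y)/2$, then $x+y\asymp x+y_0$. Since $(t/y)e^{-t/(2y)}\le1$, the sum of $k(y)$ over these $y$ is at most
\[ \frac C{x+y_0}\Bigl(1+\frac{x+y_0}s\Bigr)\le C\Bigl(\frac1x+\frac1s\Bigr). \]
The remaining $y$ contribute at most $4s^{-2}\sum_yty^{-2}e^{-t/(2y)}\le C/s$. Therefore
\[ \sum_yH_F(x,y)\le CS\sum_{s\ge1}\frac sx\,e^{-s/(2x)}\Bigl(\frac1x+\frac1s\Bigr)\le CS. \qedhere \]
\end{proof}

\subsection*{An algebraic test}

Arcs are not algebraic in general, but they can be eliminated. Let $D_\omega=\omega_2z_1\partial_{z_1}-\omega_1z_2\partial_{z_2}$. For $F=Q/P\in\mathcal R_{n,2}$, \eqref{kjets} gives
\begin{equation}\label{alg}
\kappa_F(\mathbf r,\omega)\asymp\sup_{\substack{|z_1|=r_1,\ |z_2|=r_2\\0<\ell\le1}}\ \ell\ \frac{\max_{0\le k<m}\ell^k\|D_\omega^kQ(z)\|}{\max_{0\le k<m}\ell^k|D_\omega^kP(z)|}.
\end{equation}
The right side is semialgebraic in $(P,Q,\mathbf r,\omega)$. Thus $\sup\|W_{i,j}\|$ is comparable to a semialgebraic function of $(A,B)$ with values in $[0,\infty]$.

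\begin{cor}\label{cor:alg}
Let $q\in[1,\infty)$ be rational. The pairs in $\mathcal M_n(\C)^2$ that are Lyapunov stable for $\ell^q$ data form a semialgebraic set, and so do the asymptotically stable pairs. There is an algorithm that decides whether a semialgebraic family of pairs, defined over $\mathbb Q$, is uniformly stable for $\ell^q$ data.
\end{cor}

\begin{proof}
By the Tarski--Seidenberg theorem \cite{BPR}, it suffices to express each property by an explicit first-order formula over the real field. Replace $\kappa_F$ by the right side of \eqref{alg}. Condition \eqref{D}, the limit condition in Theorem~\ref{th:lq}, and the case $q=1$ are then first-order.

For $q>1$, we must express the condition $\sup_{a\in X}\int_1^\infty g(a,y)\,dy<\infty$ for a semialgebraic function $g\ge0$. Here $a$ consists of the pair $(A,B)$, fixed or ranging over the family, and the remaining variable. Let $\phi(a,\lambda)$ be $\lambda$ times the supremum of the lengths of the intervals on which $g(a,\cdot)>\lambda$. The superlevel sets have a bounded number of components, so $\int g(a,y)\,dy$ is comparable to $\int_0^\infty\phi(a,\lambda)\,d\lambda/\lambda$, uniformly in $a$. We claim that these integrals are bounded in $a$ if and only if:
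\begin{enumerate}
\item[(i)] $\phi$ is bounded;
\item[(ii)] for each $\varepsilon>0$, the numbers $L\ge1$ such that $\phi(a,\cdot)>\varepsilon$ on some interval $[\lambda,L\lambda]$, for some $a\in X$, are bounded.
\end{enumerate}
If the integrals are bounded, (i) is Chebyshev's inequality, and (ii) holds because such an interval contributes at least $\varepsilon\log L$. Conversely, let $L(\varepsilon)\ge1$ be the least bound in (ii). It is semialgebraic and nonincreasing, so $\log L(\varepsilon)=O(1+|\log\varepsilon|)$. The set $\{\lambda:\phi(a,\lambda)>\varepsilon\}$ has a bounded number of components, so its $d\lambda/\lambda$ measure is $O(1+|\log\varepsilon|)$, uniformly in $a$. Integrating over $0<\varepsilon<\sup\phi$ proves the claim. Both (i) and (ii) are first-order.
\end{proof}

\section{The general multidimensional case}

In this section, \emph{stable} means Lyapunov stable for $\ell^1$ data.

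\begin{theo}[Kreiss theorem for $d$ indices]\label{th:dD}
For every $d\ge1$ and $F\in\mathcal R_{n,d}$,
\[ \sup_\alpha\|c_\alpha\|\asymp K^*(F), \]
with constants depending only on $n$, $d$ and the fixed cutoff $\chi$. In particular, a family of systems \eqref{FMd} of size $n$ is uniformly stable if and only if all its members satisfy \eqref{D} and $K^*(R)$ is bounded on the family.
\end{theo}

\begin{proof}
For $\alpha\ne0$, apply Lemma~\ref{lem:hyp}(a) with $N=|\alpha|$, $\omega=\alpha/N$, and all radii equal to $r=N/(N+1)$. Since $r^N\ge1/e$ and $1/N\le2(1-r)$, we get $\|c_\alpha\|\le CK^*(F)$. For $\alpha=0$, use \eqref{slice} with $N=0$ and $r=1/2$, noting that $h_F$ vanishes for $\sigma$ outside a fixed interval.

Conversely, the function $(1+\|\cdot\|)^{-d}$ has bounded sums over translates of $\Z^{d-1}$. So the terms with $|\alpha|=k$ in Lemma~\ref{lem:hyp}(b) contribute at most $Cr^k\sup\|c_\alpha\|$. Summing over $k$ gives $K^*(F)\le C\sup\|c_\alpha\|$. The last assertion follows from Remark~\ref{rem1}.
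\end{proof}

\begin{cor}\label{cor:def}
For fixed $n$ and $d$, the set of stable systems \eqref{FMd} is definable in $\R_{\mathrm{an},\exp}$. In particular, it meets each real line in $\mathcal M_n(\C)^d$ in at most $C$ points and intervals.
\end{cor}

\begin{proof}
Condition \eqref{D} is semialgebraic, and $K^*(R)<\infty$ is a definable condition by Proposition~\ref{omin}. The second assertion is uniform finiteness \cite[Chapter 3]{vdD}.
\end{proof}

\subsection*{Two phenomena that are absent with two indices}

The following theorem shows that the integrals in Theorem~\ref{th:dD} cannot be replaced by the size of the resolvent, and that Corollary~\ref{cor:def} cannot be improved to semialgebraicity.

\begin{theo}\label{th:neg}
\begin{enumerate}
\item[(a)] For every $d\ge3$, there are two systems \eqref{FMd} of the same size, one stable and one not, whose resolvents exist on $\D^d$ and have norms with ratio bounded above and below on $\D^d$.
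\item[(b)] For every $d\ge4$, there is a system \eqref{FMd}, depending polynomially on $a,b,c\in(0,1]$, that is stable if and only if $c$ equals the arithmetic--geometric mean $\AGM(a,b)$. Hence, for some $n$, the stable systems of size $n$ do not form a semialgebraic set.
\end{enumerate}
\end{theo}

We need two lemmas. For the rest of the section, constants may depend on the particular functions and matrices involved.

Let $T(\theta)$ be a $3\times3$ matrix of trigonometric polynomials in $\theta\in\R^{d-1}$, of degree at most two in each variable. Put $\Pi=z_1\cdots z_d$. Let $\widetilde T(z)$ be obtained from $T$ by substituting $z_k/z_d$ for $e^{\ii\theta_k}$ and multiplying by $\Pi^{2d}$. This is a homogeneous polynomial of degree $L=2d^2$, divisible by $\Pi$.

\begin{lem}\label{lem:real}
There is a system \eqref{FMd}, of size depending only on $d$ and with matrices depending affinely on $T$, with the following properties.
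\begin{enumerate}
\item[(a)] It is stable if and only if the Fourier coefficients of $T^N$ are bounded uniformly in $N$.
\item[(b)] If $I-\widetilde T$ is invertible on $\D^d$, then $R$ exists and $\|R\|\asymp\|(I-\widetilde T)^{-1}\|$ on $\D^d$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $V_k=\C^3\otimes(\C^d)^{\otimes k}$. Let $\tau:V_L\to V_0$ be the linear map, symmetric in the last $L$ factors, with $\tau(w\otimes z^{\otimes L})=\widetilde T(z)w$. Define $\Lambda(z)=\sum z_kA_k$ on $V_0\oplus\dots\oplus V_{L-1}$ by
\[ \Lambda(z)w=w\otimes z\quad(w\in V_k,\ k<L-1),\qquad\Lambda(z)w=\tau(w\otimes z)\quad(w\in V_{L-1}). \]
Then $\Lambda^{LN}=\widetilde T^N$ on $V_0$. For $s\ge L$, each nonzero block of $\Lambda^s$ has the form $\Lambda^j\widetilde T^N\Lambda^k$ with $0\le j,k<L$. The coefficients of $\Lambda^s$ are the $W_\alpha$ with $|\alpha|=s$, and those of $\widetilde T^N$ are the Fourier coefficients of $T^N$. This proves (a).

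Summing over $s$ for small $z$ shows that $(I-\widetilde T)^{-1}$ is the $V_0$ block of $R$, and that
\[ R=R_0+R_1(I-\widetilde T)^{-1}R_2 \]
with polynomial matrices $R_0,R_1,R_2$. These identities extend to $\D^d$ by analytic continuation. Since $\|(I-\widetilde T)^{-1}\|\ge\|I-\widetilde T\|^{-1}$ is bounded below there, (b) follows.
\end{proof}

Next, let $w_1,\dots,w_{d-1}>0$ have sum one. Put $\Omega=[-\pi,\pi]^{d-1}$ and
\[ \delta_k\theta=(k^{w_1}\theta_1,\dots,k^{w_{d-1}}\theta_{d-1}),\qquad\nu(\theta)=\sum_j|\theta_j|^{1/w_j}. \]
Thus $\det\delta_k=k$ and $\nu\circ\delta_k=k\nu$.

\begin{lem}\label{lem:log}
Let $\phi_k\in L^1(\Omega)$ for $k\geq1$, and let $\Phi$ be a Schwartz function with $\sum_k\int_\Omega|\phi_k-\Phi\circ\delta_k|<\infty$. Then the Fourier coefficients of $\sum_{k\le N}\phi_k$ are bounded uniformly in $N$ if and only if $\int\Phi=0$.
\end{lem}

\begin{proof}
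For $\beta\in\Z^{d-1}$, the integral $\int_\Omega\phi_ke^{-\ii\beta\cdot\theta}d\theta$ equals $k^{-1}\widehat\Phi(\delta_k^{-1}\beta)$, up to an error that is summable in $k$ uniformly in $\beta$. If $\widehat\Phi(0)\ne0$, the sums diverge at $\beta=0$.

If $\widehat\Phi(0)=0$, then $|\widehat\Phi(\eta)|\le C\min\{\|\eta\|,\|\eta\|^{-1}\}$. For $\beta\ne0$, put $\rho=\max_j|\beta_j|^{1/w_j}\ge1$ and $w=\min_jw_j$. Then
\[ \sum_kk^{-1}|\widehat\Phi(\delta_k^{-1}\beta)|\le C\sum_kk^{-1}\min\{\rho/k,\,k/\rho\}^w\le C . \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:neg}]
By adding zero matrices, it suffices to take $d=3$ in (a) and $d=4$ in (b). In both parts we apply Lemma~\ref{lem:real} to
\[ T=\begin{bmatrix}1&u&0\\0&1-p_1&v\\0&0&1-p_2\end{bmatrix}, \]
where $0\le p_l\le\frac12$, $p_l\asymp\nu$ and $|u|+|v|\le C\nu^{1/2}$ on $\Omega$. Put
\[ e_k=\sum_{j=0}^{k-1}(1-p_1)^j(1-p_2)^{k-1-j}. \]
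The entries of $T^N$ above the diagonal are
\[ (T^N)_{12}=u\sum_{j=0}^{N-1}(1-p_1)^j,\qquad(T^N)_{23}=v\,e_N,\qquad(T^N)_{13}=\sum_{k=1}^{N-1}uv\,e_k . \]
The first two are bounded by $C\nu^{-1/2}$, which is integrable on $\Omega$ because $\{\nu<\varepsilon\}$ has measure $O(\varepsilon)$. The diagonal entries are bounded by one. So stability depends only on $(T^N)_{13}$, to which we apply Lemma~\ref{lem:log} with $\phi_k=uv\,e_k$.

In both parts, $p_l=p_l^0+O(\nu^{3/2})$ on $\Omega$, where $p_l^0\asymp\nu$ is a polynomial with $p_l^0\circ\delta_k=kp_l^0$. Hence, for some $\varepsilon>0$ and each $\lambda\geq0$,
\begin{equation}\label{approx}
|(1-p_l)^k-e^{-kp_l^0}|\le Ck\nu^{3/2}e^{-\varepsilon k\nu},\qquad\int_\Omega\nu^\lambda e^{-\varepsilon k\nu}\,d\theta=O(k^{-1-\lambda}).
\end{equation}
Write $s_j=2-2\cos\theta_j$, so that $s_j=\theta_j^2+O(\theta_j^4)$ and $s_j\asymp\theta_j^2$ on $\Omega$.

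\medskip\noindent
\textit{(a)} Take the weights $(\frac12,\frac12)$ and
\[ p_1=p_2=\frac{s_1+s_2}{16},\qquad u=\sin\theta_1+\ii\sin\theta_2,\qquad v_\pm=\sin\theta_1\pm\ii\sin\theta_2 . \]
Then $\phi_k=k\,uv_\pm(1-p_1)^{k-1}$. By \eqref{approx}, $\phi_k$ differs from $\Phi_\pm\circ\delta_k$ by $O(k^{-3/2})$ in $L^1(\Omega)$, where
\[ \Phi_\pm=(\theta_1+\ii\theta_2)(\theta_1\pm\ii\theta_2)\,e^{-(\theta_1^2+\theta_2^2)/16}. \]
Since $\int\Phi_+=0$ and $\int\Phi_->0$, the system built from $v_+$ is stable and the one built from $v_-$ is not.

It remains to compare the resolvents. Let $\Psi$ and $V_\pm$ be the entries of $\widetilde T$ arising from $1-p_1$ and $v_\pm$. The polynomial $\Psi/\Pi$ has modulus at most one on $\T^3$. Hence $|1-\Psi|\ge1-|\Pi|>0$ on $\D^3$, and $I-\widetilde T$ is invertible there. Also $|V_+|=|V_-|$ on $\T^3$, so on $\D^3$
\[ \bigl||V_+|-|V_-|\bigr|\le C\dist(z,\T^3)\le C(1-|\Pi|)\le C|1-\Psi| . \]
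The two matrices $(I-\widetilde T)^{-1}$ differ only in the entries $(1,3)$ and $(2,3)$. These equal $V_\pm/(1-\Psi)$ times the common entries $(1,2)$ and $(2,2)$, respectively. The norms of the two matrices are therefore comparable, and Lemma~\ref{lem:real}(b) completes the proof of (a).

\medskip\noindent
\textit{(b)} Take the weights $(\frac12,\frac14,\frac14)$ and
\begin{align*}
p_1&=\frac{s_1+(s_2+s_3)(a^2s_2+b^2s_3)}{200},&p_2&=\frac{s_1+c^2(s_2+s_3)^2}{200},\\
u&=s_2+s_3,&v&=\frac{(c^2-a^2)s_2+(c^2-b^2)s_3}{200}.
\end{align*}
Then $uv=p_2-p_1$, so $\phi_k=(1-p_1)^k-(1-p_2)^k$. The polynomials $p_l^0$ are obtained by replacing $s_j$ with $\theta_j^2$. By \eqref{approx}, Lemma~\ref{lem:log} applies with $\Phi=e^{-p_1^0}-e^{-p_2^0}$. Using polar coordinates in $(\theta_2,\theta_3)$ and Gauss's formula for the arithmetic--geometric mean \cite[Chapter 1]{BB}, we obtain
\[ \int_{\R^3}e^{-p_1^0}\,d\theta=50\pi\int_0^{2\pi}\frac{d\varphi}{\sqrt{a^2\cos^2\varphi+b^2\sin^2\varphi}}=\frac{100\pi^2}{\AGM(a,b)} . \]
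Likewise $\int e^{-p_2^0}=100\pi^2/c$. Thus the system is stable if and only if $c=\AGM(a,b)$.

If the stable systems of this size formed a semialgebraic set, then $b\mapsto\AGM(1,b)$ would be semialgebraic. But $\AGM(1,b)\sim\pi/(2\log(4/b))$ as $b\to0^+$ \cite[Chapter 1]{BB}, whereas a semialgebraic function tending to zero is bounded by a positive power of $b$.
\end{proof}

\section{Concluding remarks and future directions}

For $\ell^1$ boundary data, the Kreiss matrix theorem holds with any number of indices once values of the resolvent are replaced by hyperplane integrals. It can be stated through the order of magnitude of $\|R\|$ alone exactly when $d\le2$. From $d=4$ on, stability is in general not a semialgebraic condition. Arnold \cite{Ar} found this kind of algebraic unsolvability for equilibria of nonlinear differential equations, and Theorem~\ref{th:neg}(b) shows that it occurs for linear recurrences with constant coefficients.

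Several questions remain. First, Proposition~\ref{omin} gives no explicit value for the constant in \eqref{main}. It would be interesting to know whether this constant grows polynomially in $n$. Second, we have not determined whether the 3D systems that are stable for $\ell^1$ data form a semialgebraic set, and we have not treated $q>1$ when $d\ge3$. Finally, Theorem~\ref{th:linf} gives a necessary and sufficient resolvent condition in the bounded-data setting of \cite{BM1}, but it involves line integrals and is not a finite spectral test. We do not know whether $\Gamma_\infty$ admits a uniform estimate in terms of the size of the resolvent alone.

\begin{thebibliography}{99}

\bibitem{Ar} V. I. Arnold, Algebraic unsolvability of the problem of Lyapunov stability and the problem of topological classification of singular points of an analytic system of differential equations, \emph{Funct. Anal. Appl.} 4 (1970), 173--180.

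\bibitem{BGZZ} S. Basu, S. Guo, R. Zhang and P. Zorin-Kranich, A stationary set method for estimating oscillatory integrals, arXiv:2103.08844.

\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.

\bibitem{BB} J. M. Borwein and P. B. Borwein, \emph{Pi and the AGM}, Wiley, 1987.

\bibitem{BM1} A. Bourget and T. McMillen, Stability of doubly indexed discrete linear systems, arXiv:2610.36173.

\bibitem{BM2} A. Bourget and T. McMillen, Stability of multidimensional linear discrete systems, arXiv:2610.34802.

\bibitem{BM3} A. Bourget and T. McMillen, Lyapunov stability of Fornasini--Marchesini systems: Wiener-algebra methods and a complete $2\times2$ classification, arXiv:2612.03115.

\bibitem{CRW} A. Carbery, F. Ricci and J. Wright, Maximal functions and Hilbert transforms associated to polynomials, \emph{Rev. Mat. Iberoamericana} 14 (1998), 117--144.

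\bibitem{CM} R. Cluckers and D. J. Miller, Stability under integration of sums of products of real globally subanalytic functions and their logarithms, \emph{Duke Math. J.} 156 (2011), 311--348.

\bibitem{CLR} G. Comte, J.-M. Lion and J.-P. Rolin, Nature log-analytique du volume des sous-analytiques, \emph{Illinois J. Math.} 44 (2000), 884--888.

\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{DMM} L. van den Dries, A. Macintyre and D. Marker, The elementary theory of restricted analytic fields with exponentiation, \emph{Ann. of Math.} 140 (1994), 183--205.

\bibitem{FW} M. Folch-Gabayet and J. Wright, An oscillatory integral estimate associated to rational phases, \emph{J. Geom. Anal.} 13 (2003), 291--299.

\bibitem{FM} E. Fornasini and G. Marchesini, Doubly-indexed dynamical systems: state-space models and structural properties, \emph{Math. Systems Theory} 12 (1978), 59--72.

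\bibitem{Go} D. Goodman, Some stability properties of two-dimensional linear shift-invariant digital filters, \emph{IEEE Trans. Circuits Syst.} 24 (1977), 201--208.

\bibitem{Kn} G. Knese, Integrability and regularity of rational functions, \emph{Proc. London Math. Soc.} 111 (2015), 1261--1306.

\bibitem{Kr} H.-O. Kreiss, \"Uber die Stabilit\"atsdefinition f\"ur Differenzengleichungen die partielle Differentialgleichungen approximieren, \emph{BIT} 2 (1962), 153--181.

\bibitem{LT} R. J. LeVeque and L. N. Trefethen, On the resolvent condition in the Kreiss matrix theorem, \emph{BIT} 24 (1984), 584--591.

\bibitem{PWM} R. Pemantle, M. C. Wilson and S. Melczer, \emph{Analytic Combinatorics in Several Variables}, 2nd ed., Cambridge University Press, 2024.

\bibitem{Se} S. I. Serdyukova, On the stability in a uniform metric of sets of difference equations, \emph{USSR Comput. Math. Math. Phys.} 7:3 (1967), 30--47.

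\bibitem{Sp} M. N. Spijker, On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem, \emph{BIT} 31 (1991), 551--555.

\bibitem{Ts} A. K. Tsikh, Conditions for absolute convergence of the Taylor coefficient series of a meromorphic function of two variables, \emph{Math. USSR-Sb.} 74 (1993), 337--360.

\end{thebibliography}

\end{document}
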